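# Estimating the Unseen from Dependent Samples

Claude

*Autonomous unpublished manuscript*

In this note, A) we state a strengthening of the histogram recovery theorem of Valiant and Valiant [1] that does not need independent draws, and compare it with earlier work; B) we apply it to stationary sequences; C) we prove it, in a sharper form that adapts to each individual source; and D) we prove a matching lower bound.

## A Comparison with [1] and later work

Theorem 2 of [1] concerns $k=cn/\log n$ independent draws from a distribution $p$ of support size at most $n$. With probability $1-e^{-n^{\Omega(1)}}$, it recovers the histogram of $p$ to relative earthmover distance $R=O(1/\sqrt c)$ (see Definition 4). We allow the sample to consist of long blocks, such as documents, with arbitrary dependence inside each block. Throughout, $C$ denotes an absolute constant that may change from line to line.

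**Definition 1.** A *block source* is any random string $(X_1,\dots,X_w)$ over a finite domain. A sample consists of $M$ independent copies of it, and has size $k=Mw$. Let $\hat p_N$ be the empirical distribution of the elements in $N$ independent blocks. The *distribution* of the source is $p=\mathbb E\hat p_1$, and its *repetition* is
$$\tau=w\,\mathbb E\|\hat p_1-p\|_2^2=\frac1w\sum_{s,t=1}^w\Pr[X_s=X_t]-w\|p\|_2^2 .$$

Thus $\tau$ is at most the expected number of times that the element at a random position occurs in its own block. If the positions are pairwise independent, then $\tau\le1$.

**Theorem 1.** *Fix $\gamma\in(0,1/3)$ and let $M$ be sufficiently large in terms of $\gamma$. For every block source of support size at most $n$ and every $u>0$, with probability at least $1-2e^{-u}$, Algorithm 1 returns a generalized histogram $g$ with*
$$R(p,g)\le C\sqrt{\frac{\tau n}{\gamma\,k\log M}}+M^{\gamma}\Big(M^{-1/3}+\sqrt{u/M}\Big)\log k .$$
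*The algorithm is given neither $n$ nor $\tau$.*

The case $w=1$ gives the guarantee of [1]. Our results go beyond the earlier ones in three ways.

First, dependence enters the leading term only through $\tau$ and $\log M$. Keeping one element per block and applying [1] multiplies the sample size by $w$, while the empirical distribution can require $k$ of order $\tau n$. Theorem 1 gives constant accuracy with $k=O(\tau n/\log n)$ whenever $M\ge(nk)^{\Omega(1)}$. Section D shows that its leading term is optimal in all parameters at once.

Second, the theorem retains the later refinements for independent draws. Han, Jiao and Weissman [3] obtained sorted $\ell_1$ error $O(\sqrt{n/(k\log k)}+k^{-1/3+\gamma})$, with an optimal first term, and Han and Shiragur [4] added nearly optimal concentration. Sorted $\ell_1$ distance is at most $2R$, so the case $w=1$ gives bounds of this strength in a stronger metric.

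Third, Theorem 2 below is a guarantee for every source separately: $M$ blocks determine the histogram as accurately as the empirical distribution of order $M\log M$ blocks approximates $p$. For independent draws, Hao and Orlitsky [6] proved such amplification for one property at a time, and [5] treated a truncated version of $R$ without a support bound.

Published work on dependent samples over large domains includes the entropy rate of reversible Markov chains [9], the missing mass [10], and the mass of the elements seen a given number of times [11]. To our knowledge, none of it recovers the histogram from a sublinear sample.

Our main tool comes from quantum algorithms, although the estimator is classical. Lemma 9 uses the operator of Kothari and O'Donnell's mean estimator [12], and a form of their spectral estimate. Clipping at an extreme quantile follows Hamoudi [13]. Drucker and de Wolf [14] obtained polynomial approximations from quantum estimation and a median of three runs. Simulation with signed weights is also a known technique; see [15]. Our constants are large, and we make no claim about practical performance.

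## B Robustness to dependence in the sample

The following example shows how little randomness Theorem 1 needs.

**Example 2.** Let $\chi$ be an unknown map from a prime field of size greater than $w$ to a set of $n$ elements. Let a block be $\chi(a+b),\chi(a+2b),\dots,\chi(a+wb)$, with $a,b$ independent and uniform. The positions are pairwise independent, so $\tau\le1$. For $M=\lceil n^{0.01}\rceil$ and $k\sim cn/\log n$, Theorem 1 gives error $O(1/\sqrt c)$. Yet the whole sample is a function of $2M$ random field elements.

The sample need not come divided into blocks. For a stationary sequence $(X_j)$, let $\beta(s)$ be the supremum over $t$ of the total variation distance between the joint law of $(X_j)_{j\le t}$ and $(X_j)_{j\ge t+s}$ and the product of their laws.

**Corollary 3.** *Fix $\alpha\in(0,1)$, let $k$ be sufficiently large, and choose $w\le k^{1-\alpha}$. Let $X_1,\dots,X_k$ come from a stationary sequence whose marginal $p$ has support size at most $n$, and let $\tau$ be the repetition of $(X_1,\dots,X_w)$. One can compute $g$ such that*
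$$R(p,g)\le C\sqrt{\frac{\tau n}{\alpha\,k\log k}}+k^{-\alpha/4},$$
*except with probability $(k/w)\beta(w)+e^{-k^{\Omega(1)}}$.*

*Proof.* We use the standard blocking argument [16]. Cut the sequence into blocks of length $w$ and keep $M=\lfloor k/(2w)\rfloor$ alternate ones. Replacing these, one at a time, by independent copies changes their joint law by at most $M\beta(w)$ in total variation. Apply Theorem 1 with $\gamma=1/20$ and $u=M^{1/3}$. $\square$

For instance, suppose that $\sum_{s\ge1}\beta(s)=O(1)$. Since $\Pr[X_t=X_{t+s}]-\|p\|_2^2\le\beta(s)$, we have $\tau=O(1)$. Since $\beta$ is nonincreasing, $\beta(w)=O(1/w)$. Taking $w=\lfloor k^{2/3}\rfloor$ gives the $O(1/\sqrt c)$ bound of [1] with probability $1-O(k^{-1/3})$. No Markov property is assumed.

## C Proof of main theorem

We begin with the distance of [1, 2], and the benchmark against which we measure it.

**Definition 4.** A *generalized histogram* is a finitely supported function $g:(0,1]\to[0,\infty)$ with $\sum_xxg(x)=1$. We identify it with the probability measure that has mass $xg(x)$ at $x$. A distribution $p$ likewise gives the measure $\sum_ip(i)\delta_{p(i)}$. For probability measures on $(0,1]$ with distribution functions $F_1,F_2$, the *relative earthmover distance* is the optimal transport cost for the metric $|\log(x/y)|$. Equivalently,
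$$R=\int_0^1|F_1(t)-F_2(t)|\,\frac{dt}t .$$

Entropy is the integral of $\log(1/x)$ against this measure, so it changes by at most $R$. The sorted $\ell_1$ distance between $p$ and $p'$ is the supremum of $\sum_if(p(i))-\sum_if(p'(i))$ over 1-Lipschitz $f$ with $f(0)=0$. It is at most $2R(p,p')$, because $f(x)/x$ is 2-Lipschitz in $\log x$.

**Definition 5.** The *empirical error* of a source at $N$ blocks is
$$\mathcal E_N=\mathbb E\big[\|\hat p_N-p\|_1+\mathrm{KL}(\hat p_N\|p)\big].$$

**Fact 6.** *$\mathcal E_N$ is nonincreasing in $N$. If $p$ has support size at most $n$, then $\mathcal E_N\le2\sqrt{\tau n/(Nw)}$.*

*Proof.* Monotonicity follows from convexity, as $\hat p_{N+1}$ is the average of its leave-one-out versions. Let $s_i^2=\operatorname{Var}\hat p_N(i)$. Then $\mathbb E|\hat p_N(i)-p(i)|\le s_i$. Jensen's inequality, under the law reweighted by $\hat p_N(i)/p(i)$, gives
$$\mathbb E\Big[\hat p_N(i)\log\frac{\hat p_N(i)}{p(i)}\Big]\le p(i)\log\Big(1+\frac{s_i^2}{p(i)^2}\Big)\le s_i .$$
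Finally, $\sum_is_i\le\sqrt{n\tau/(Nw)}$ by Cauchy–Schwarz. $\square$

### C.1 Formal description of algorithm

The algorithm attaches signed weights to its estimates.

**Definition 7.** A *weighted procedure* reads some inputs, tosses coins, and returns a value $\xi$ and a bounded real weight $\omega$. For a given law of the inputs, it *simulates* a random variable $\xi^*$ if $\mathbb E[\omega f(\xi)]=\mathbb Ef(\xi^*)$ for every bounded measurable $f$.

Simulations compose. Suppose we run several procedures on fresh inputs, let the parameters of each depend on earlier values, and multiply the weights. Conditioning on the earlier runs shows that the result simulates the corresponding sequential experiment.

The next lemma supplies our subroutine. From $O(d)$ draws it simulates an estimate as accurate as the average of $d^2$ draws. The *slope* of a locally Lipschitz function at a point means its local Lipschitz constant for the $\ell_1$ norm.

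**Lemma 8.** *Let $d\ge2$ and $L=d^2$. There is a weighted procedure MEAN, with a parameter $h>0$ and inputs $x_1,\dots,x_{8d}\ge0$, whose weight satisfies $|\omega|\le C^d$. On independent copies of any bounded $Z\ge0$ it simulates a random variable $\xi^*$, and:*

- *(Accuracy) $\mathbb E|\xi^*-\mathbb EZ|\le C\big(\mathbb E|\bar Z_L-\mathbb EZ|+h/L\big)$, where $\bar Z_L$ is the average of $L$ independent copies of $Z$.*
- *(Lower tail) $\Pr[\xi^*\le t]\cdot\mathbb E\min(Z,Lt)\le Ct$ for all $t>0$.*
- *(Smoothness) For $t>0$, let $\Psi_t(x,h)$ be the expectation of $\omega\mathbf 1\{\xi\le t\}$ on the fixed input $x$. Its slope in $(x,h)$ is at most*
$$C^d\Big(\frac1t+\frac1{h+|t-x_1|}\Big).$$

For a sufficiently small absolute constant $c_1>0$, set
$$d=\lfloor c_1\gamma\log M\rfloor,\quad L=d^2,\quad D=24d,\quad m=\Big\lfloor\frac M{D+1}\Big\rfloor,\quad\kappa=M^{-1/3}.$$

**Algorithm 1.** ESTIMATE FROM BLOCKS

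Input: $M$ blocks. Output: a generalized histogram $g$.

- Form $D+1$ disjoint segments of $m$ blocks each, with empirical distributions $W_0,\dots,W_D$.
- Perform $M$ trials with independent coins. In each trial, draw an element $I$ from $W_0$ and a uniform $U\in[1/2,1]$. Run MEAN with $h=\kappa W_0(I)$ on each third of $(W_1(I),\dots,W_D(I))$, obtaining $(\xi_j,\omega_j)$ for $j=1,2,3$. Record
$$\zeta=\min\big(1,\max(\xi_1,\xi_2,\xi_3,UW_0(I)/L)\big),\qquad\omega=\omega_1\omega_2\omega_3 .$$
- Let $\hat F(t)$ be the average of $\omega\mathbf 1\{\zeta\le t\}$ over the trials.
- Return a probability measure $g$ on $[k^{-2},1]$ whose distribution function is closest to $\hat F$ in $L^1([k^{-2},1],dt/t)$.

Every recorded $\zeta$ is at least $1/(2kL)\ge k^{-2}$. Averaging a distribution function over each step of $\hat F$, with respect to $dt/t$, cannot increase its distance from $\hat F$. The last step is therefore a linear program with $O(M)$ variables, and returns a generalized histogram.

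By Fact 6, the following theorem implies Theorem 1.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $\gamma\in(0,1/3)$, let $M$ be sufficiently large in terms of $\gamma$, and put $N=\lfloor c_0\gamma M\log M\rfloor$. For every block source and every $u>0$, with probability at least $1-2e^{-u}$,*
$$R(p,g)\le C\,\mathcal E_N+M^{\gamma}\Big(M^{-1/3}+\sqrt{u/M}\Big)\log k .$$

### C.2 Proof approach

The argument has three parts. The first constructs MEAN, and involves only one real random variable.

The second bounds the bias. For a fixed element $i$, the frequencies $W_0(i),\dots,W_D(i)$ are independent and identically distributed, whatever happens inside a block. Hence MEAN simulates an estimate of $p(i)$ worth $d^2$ segments, or order $M\log M$ blocks. It follows that $\mathbb E\hat F$ is a true distribution function, close to that of $p$. Dependence between different elements plays no role here.

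The third shows that $\hat F$ is close to its expectation. A block may contain many elements, but its total mass in its segment is $1/m$. Smoothness therefore limits its influence on $\hat F$. The weights magnify this influence by $C^d$, which is a small power of $M$.

### C.3 A simulated mean estimator

We split the proof of Lemma 8 into two lemmas and a final assembly. The first lemma locates the mean once a scale has been chosen.

**Lemma 9.** *There is a weighted procedure LOCATE, with a parameter $\sigma>0$, $d$ real inputs and $|\omega|\le4^d$, with the following properties.*

- *On independent copies of a bounded $Z$, it simulates a variable $a^*$ such that, for all $y>0$,*
$$\Pr[|a^*-\mathbb EZ|>y]\le\frac{\sigma^2+\operatorname{Var}Z}{d\sigma y}.$$
- *On a fixed input $x$, its output $(a,\omega)$ satisfies $\mathbb E\omega=1$ and*
$$\mathbb E[\omega\mathbf 1\{a\le t\}]=\lambda\Big(\frac{x_1-t}\sigma,\dots,\frac{x_d-t}\sigma\Big).$$
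*Here $\|\nabla\lambda(z)\|_1\le C^d/(1+r)^2$, where $r$ is the distance from $0$ to $[\min_lz_l,\max_lz_l]$.*

*Proof.* With $\mathbf i=\sqrt{-1}$, define
$$\psi(z)=\frac1{1-\mathbf iz},\qquad\phi(z)=\frac{1+\mathbf iz}{1-\mathbf iz},\qquad G_j(z_0,\dots,z_j)=\overline{\psi(z_0)}\Big(\prod_{l<j}\phi(z_l)\Big)\psi(z_j).$$
Then $2|G_j|\le|\psi(z_0)|^2+|\psi(z_j)|^2$, and
$$\int_{\mathbb R}G_j(z_0+v,\dots,z_j+v)\,dv=\begin{cases}\pi&j=0,\\0&j\ge1.\end{cases}\tag{1}$$
Indeed, $\overline\psi\phi=\psi$ on the real line. So for $j\ge1$ the integrand is a rational function of $v$ that is $O(|v|^{-2})$ and has no poles in the upper half plane.

*The procedure.* Let $j=|j_1-j_2|$, with $j_1,j_2$ independent and uniform in $\{0,\dots,d-1\}$. Set $y_0=x_1$. For $l=1,\dots,j$, set $(y_l,s_l)=(x_{l+1},1)$ with probability $2/3$, and $(y_l,s_l)=(y_{l-1},-1)$ otherwise. Writing $z_l=(y_l-a)/\sigma$, draw $a$ from the mixture of Cauchy densities $(|\psi(z_0)|^2+|\psi(z_j)|^2)/(2\pi\sigma)$. Return $a$ with weight
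$$\omega=d\,3^js_1\cdots s_j\,\frac{2\operatorname{Re}G_j(z)}{|\psi(z_0)|^2+|\psi(z_j)|^2}.$$
We have $|\omega|\le d3^{d-1}\le4^d$. Given everything except $a$, the expectation of $\omega f(a)$ is
$$\frac{d\,3^js_1\cdots s_j}{\pi\sigma}\int_{\mathbb R} f(a)\operatorname{Re}G_j(z)\,da .\tag{2}$$
Since $\Pr[j=0]=1/d$, equations (1) and (2) give $\mathbb E\omega=1$ on every input.

*The simulated law.* Let $\mu$ be the law of $Z$. On $L^2(\mu)$, define
$$\psi_a(x)=\psi\Big(\frac{x-a}\sigma\Big),\qquad(\mathcal U_af)(x)=\phi\Big(\frac{x-a}\sigma\Big)\big(2\mathbb Ef(Z)-f(x)\big).$$
The operator $\mathcal U_a$ is unitary, being a reflection followed by multiplication by a function of modulus one. For random inputs,
$$3\,\mathbb E[s_lf(y_l)\mid\text{earlier steps}]=2\mathbb Ef(Z)-f(y_{l-1}).$$
Iterating this identity gives, for each fixed $a$,
$$\mathbb E[3^js_1\cdots s_jG_j(z)\mid j]=\langle\psi_a,\mathcal U_a^j\psi_a\rangle .$$
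Average (2) over $j_1,j_2$ and use unitarity. The result is $\mathbb E[\omega f(a)]=\int fJ$, where
$$J(a)=\frac1{\pi\sigma d}\Big\|\sum_{j=0}^{d-1}\mathcal U_a^j\psi_a\Big\|^2\ge0 .$$
As $\mathbb E\omega=1$, the function $J$ is a probability density. This is the law of $a^*$.

For $a\ne\mathbb EZ$, put
$$f_a(x)=\frac{\mathbf i\sigma+\mathbb EZ-x}{2(\mathbb EZ-a)}.$$
With $z=(x-a)/\sigma$, we compute
$$(1-\mathbf iz)f_a(x)-(1+\mathbf iz)\big(2\mathbb Ef_a(Z)-f_a(x)\big)=\frac{\mathbb EZ-x+\sigma z}{\mathbb EZ-a}=1 .$$
Thus $\psi_a=f_a-\mathcal U_af_a$. The sum defining $J$ telescopes, and
$$J(a)\le\frac{4\|f_a\|^2}{\pi\sigma d}=\frac{\sigma^2+\operatorname{Var}Z}{\pi\sigma d\,(a-\mathbb EZ)^2}.$$
Integrating over $|a-\mathbb EZ|>y$ proves the first property.

*Smoothness.* Take $f(a)=\mathbf 1\{a\le t\}$ in (2) and substitute $a=t-\sigma v$. This expresses $\lambda$ as an average of terms
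$$\pm\frac{d3^j}\pi\operatorname{Re}\int_0^\infty G_j(z_0+v,\dots,z_j+v)\,dv,$$
in which each $z_l$ is one of the arguments of $\lambda$. Since $|\psi'|=|\psi|^2$ and $|\phi'|=2|\psi|^2$,
$$\|\nabla G_j\|_1\le2d\,|G_j|\max_l|\psi(z_l)| .$$
The gradient of the integral therefore always has norm at most $2\pi d$. If all $z_l\ge r>0$, its norm is at most $2d\int_0^\infty(r+v)^{-3}dv=d/r^2$. If all $z_l\le-r$, the same bound follows after using (1) to pass to the integral over $v<0$. $\square$

The second lemma chooses the scale. It simulates a threshold that is exceeded with probability of order $1/d^2$, using only $O(d)$ draws.

**Lemma 10.** *There are a random variable $Q\in(0,1]$ with $\mathbb EQ\le C/L$ and $\mathbb E[1/Q]\le CL$, and a weighted procedure SCALE with a parameter $h>0$, $4d$ real inputs and $|\omega|\le C^d$, with the following properties.*

- *On independent copies of $X$, it simulates*
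$$S^*=\min\{y\ge h:q(y)\le Q\},\qquad\text{where }q(y)=\mathbb E\min(1,X^2/y^2).$$
- *Given its coins, its weight is fixed and its value $S\ge h$ is a $\Lambda$-Lipschitz function of the inputs and $h$. Here $\Lambda\ge1$ depends only on the coins, and $\mathbb E\Lambda\le8d$.*

*Proof.* Let $T_d$ be the Chebyshev polynomial of degree $d$, and consider the polynomial
$$P(v)=\frac{1-T_d(1-2v)}{2Lv},\qquad P(\sin^2\theta)=\frac{\sin^2(d\theta)}{L\sin^2\theta}.$$
We have $0\le P(v)\le\min(1,1/(Lv))$ on $[0,1]$, and $P\ge4/\pi^2$ on $[0,1/L]$. Hence $\int_0^1v^sP(v)^4\,dv=\Theta(L^{-s-1})$ for $s=0,1,2$. Let $Q$ have density proportional to $vP(v)^4$. The two moment bounds follow.

The distribution function of $Q$ is a polynomial $\sum_{r=1}^{4d}b_rv^r$ with $\sum_rb_r=1$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_d(1-2v)$ sum to at most $7^d$. This norm is submultiplicative, so $A:=\sum_r|b_r|\le C^d$.

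The procedure picks $r$ with probability $|b_r|/A$, and independent uniform $V_1,\dots,V_{4d}\in(0,1)$. It returns
$$S=\max\Big(h,\ \min_{l\le r}\frac{|x_l|}{\sqrt{V_l}}\Big),\qquad\omega=A\operatorname{sign}(b_r).$$
Then $\mathbb E\omega=1$, and for $y\ge h$,
$$\mathbb E[\omega\mathbf 1\{S>y\}]=\sum_rb_rq(y)^r=\Pr[Q<q(y)]=\Pr[S^*>y].$$
This proves the first property. For the second, take $\Lambda=\sum_lV_l^{-1/2}$. $\square$

*Proof of Lemma 8.* MEAN uses $x_1$ as a center, and reads fresh inputs at each step.

1. Run SCALE on $4d$ differences $x_l-x_1$, obtaining $S$.
2. Clip $3d$ further inputs to $[x_1-S,x_1+S]$. Run LOCATE three times on them with $\sigma=S/d$, and let $a$ be the median of the three values.
3. Return $\xi=\max(a,U'S/L)$, with $U'$ uniform in $[1/2,1]$. The weight is the product of the four weights.

For the first two properties we work in the simulated experiment, and omit the stars. Condition on $x_1$ and $Q$. Put $X=Z-x_1$, and let $\nu$ be the mean of the clipped version of $Z$. Its variance is at most $S^2q(S)\le S^2Q$.

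By Lemma 9, each run of LOCATE misses $\nu$ by more than $y$ with probability at most $b/y$, where $b=S(1/L+Q)$. The median does so with probability at most $\min(1,3b^2/y^2)$. Integrating over $y$ gives
$$\mathbb E\big[|a-\nu|\bigm|x_1,Q\big]\le4S(1/L+Q).\tag{3}$$

*Accuracy.* Given $x_1$, let $\Sigma$ be the Euclidean norm of a vector of $L$ independent copies of $X$, and let $K=\mathbb E\Sigma$. For positive $y\ge2K$,
$$1-e^{-Lq(y)}\le1-(1-q(y))^L\le\mathbb E\min(1,\Sigma^2/y^2)\le K/y\le1/2 .$$
The second inequality uses $1-\prod_l(1-v_l)\le\min(1,\sum_lv_l)$ for $v_l\in[0,1]$. It follows that
$$q(y)\le\frac2L\,\mathbb E\min(1,\Sigma^2/y^2)\le\frac{2K}{Ly}\qquad(y\ge2K).$$
Therefore $S\le h+2K+2K/(LQ)$. Also, $\int_0^\infty\min(1,\Sigma^2/y^2)\,dy=2\Sigma$, and $q\le Q$ on $[S,\infty)$. Splitting the next integral at $2K$ gives
$$|\nu-\mathbb EZ|\le\mathbb E(|X|-S)_+\le\int_S^\infty q(y)\,dy\le2KQ+4K/L .$$
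Since $\mathbb EZ\ge0$, we have $|\xi-\mathbb EZ|\le|a-\mathbb EZ|+S/L$. Combining these bounds with (3) and the moments of $Q$,
$$\mathbb E\big[|\xi-\mathbb EZ|\bigm|x_1\big]\le C(K+h)/L .$$

It remains to average over $x_1$. Let $\Sigma_0$ be the Euclidean norm of $L$ independent copies of $Z-\mathbb EZ$. The triangle, Cauchy–Schwarz and $L^1$ Marcinkiewicz–Zygmund inequalities give, in that order,
$$\mathbb EK\le\mathbb E\Sigma_0+d\,\mathbb E|Z-\mathbb EZ|\le2\,\mathbb E\Sigma_0\le CL\,\mathbb E|\bar Z_L-\mathbb EZ| .$$

*Lower tail.* Clipping preserves nonnegativity. It decreases $Z$ only when $X>S$, which has probability at most $Q$. Hence $\mathbb E\min(Z,Lt)\le\nu+LQt$. If $\xi\le t$, then $S\le2Lt$ and $\nu\le t+|a-\nu|$. Thus
$$\mathbf 1\{\xi\le t\}\,\mathbb E\min(Z,Lt)\le t+LQt+|a-\nu|\,\mathbf 1\{S\le2Lt\}.$$
By (3), the right side has expectation at most $9t(1+L\,\mathbb EQ)\le Ct$.

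*Smoothness.* We now return to the actual procedure on a fixed input. Let $\rho(v)=\Pr[U'v\le1]$. This function is 2-Lipschitz and vanishes for $v\ge2$. Each run of LOCATE has expected weight one, so
$$\Psi_t=\mathbb E\Big[\omega_0\,\rho\Big(\frac S{Lt}\Big)\big(\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3-2\lambda_1\lambda_2\lambda_3\big)\Big].$$
Here the expectation is over the coins of SCALE, and $\omega_0$ is its weight. Each $\lambda_j$ is the function of Lemma 9, evaluated at arguments $z_l=d(\operatorname{clip}(x_l)-t)/S$.

Fix those coins and put $B=1+|t-x_1|/S$. Then $|z_l|\le dB$, so $z_l$ has slope at most $CdB\Lambda/S$. The distance $r$ in Lemma 9 is at least $(B-2)_+$, so $1+r\ge B/2$. Each $\lambda_j$ therefore has slope at most
$$\frac{C^d\Lambda}{BS}\le\frac{C^d\Lambda}{h+|t-x_1|}.$$
The factor $\rho(S/(Lt))$ has slope at most $2\Lambda/t$, and all factors are bounded by $C^d$. The product rule and $\mathbb E\Lambda\le8d$ finish the proof. $\square$

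### C.4 The expected output is close to the true histogram

The distance $R$ heavily penalizes estimates near zero. The floor $UW_0(I)/L$ in Algorithm 1 guards against them. If most of an element's mass arrives in rare bursts, MEAN may miss that mass. But such an element is usually drawn from $W_0$ when it has a burst there, and then the floor is large.

**Lemma 11.** *$F=\mathbb E\hat F$ is the distribution function of a probability measure $g^*$ on $[k^{-2},1]$, and $R(p,g^*)\le C(\mathcal E_{mL}+\kappa)$.*

*Proof.* Fix an element $i$ with $p(i)>0$. Write $p_i=p(i)$, $W=W_0(i)$, $\bar W=\hat p_{mL}(i)$ and $\epsilon_i=\mathbb E|\bar W-p_i|$. Given a value $W>0$, the three runs of MEAN simulate independent variables $\xi_j^*$ with
$$\mathbb E\big[|\xi_j^*-p_i|\bigm|W\big]\le C(\epsilon_i+\kappa W/L).\tag{4}$$
Form $\zeta_i^*$ from them as in Algorithm 1. Then
$$F(t)=\sum_i\mathbb E[W_0(i)\mathbf 1\{\zeta_i^*\le t\}].$$
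The $i$th summand describes a positive measure of mass $p_i$, which proves the first claim. Moving that measure to the point $p_i$ costs $\mathbb E[W|\log(\zeta_i^*/p_i)|]$. We bound the two directions separately, writing $\log_+=\max(\log,0)$.

*Overestimates.* Put $A=\max(p_i,W/L)$. Since $\zeta_i^*\le A+\sum_j|\xi_j^*-p_i|$,
$$\log_+\frac{\zeta_i^*}{p_i}\le\log_+\frac W{Lp_i}+\sum_j\frac{|\xi_j^*-p_i|}A .$$
By (4), the last sum has conditional expectation at most $C(\epsilon_i/p_i+\kappa)$. It thus contributes $C(\epsilon_i+\kappa p_i)$ to the cost.

For the other term, regard $\bar W$ as the average of $L$ independent copies of $W$, one of which is $W$ itself. By symmetry,
$$\mathbb E\Big[W\log_+\frac W{Lp_i}\Big]\le\mathbb E\Big[W\log_+\frac{\bar W}{p_i}\Big]=\mathbb E\Big[\bar W\log_+\frac{\bar W}{p_i}\Big]\le\mathbb E\Big[\bar W\log\frac{\bar W}{p_i}\Big]+\epsilon_i .$$
The last step uses $x\log_+(p_i/x)\le(p_i-x)_+$.

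*Underestimates.* Let $t<p_i$. The event $\zeta_i^*\le t$ requires $W\le2Lt$ and $\xi_j^*\le t$ for all three $j$. For such $W$, the right side of (4) is at most $\eta:=C(\epsilon_i+2\kappa p_i)$. Apply the lower tail bound of Lemma 8 to one run, and Markov's inequality to the other two:
$$\mathbb E[W\mathbf 1\{\zeta_i^*\le t\}]\le\frac{\mathbb E[W\mathbf 1\{W\le2Lt\}]}{\mathbb E\min(W,Lt)}\cdot Ct\cdot\min\Big(1,\frac\eta{p_i-t}\Big)^2 .$$
The first factor is at most $2$. Integrating against $dt/t$ over $(0,p_i)$ gives $\mathbb E[W\log_+(p_i/\zeta_i^*)]\le C\eta$.

Summing the two costs over $i$ proves the lemma. $\square$

### C.5 The output is close to its expectation

Let $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$ refer to the measure $dt/t$ on $[k^{-2},1)$, whose total mass is $2\log k$.

**Lemma 12.** *With probability at least $1-2e^{-u}$,*
$$\|\hat F-F\|_{L^1}\le C^d\big(M^{-1/3}+\sqrt{u/M}\big)\log k .$$

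*Proof.* Let $\bar F$ be the expectation of $\hat F$ given the sample. For $t<1$ we have $\bar F(t)=\sum_i\Phi_t(W_0(i),\dots,W_D(i))$, where
$$\Phi_t(x)=x_0\,\rho\Big(\frac{x_0}{Lt}\Big)\prod_{j=1}^3\Psi_t(x^{(j)},\kappa x_0)$$
and $x^{(1)},x^{(2)},x^{(3)}$ are the thirds of $(x_1,\dots,x_D)$. We set $\Phi_t=0$ when $x_0=0$, which is a continuous extension.

Let $x_0>0$. The slope of $\Phi_t$ is zero if $t<x_0/(2L)$. Otherwise $x_0/t\le2L$, and Lemma 8 bounds the slope by
$$C^d\Big(1+\sum_{j=1}^3\frac{x_0}{\kappa x_0+|t-x^{(j)}_1|}\Big).$$
Substitute $t=x_0s$. For every real $b$,
$$\int_{1/(2L)}^\infty\frac{ds}{s(\kappa+|s-b|)^2}\le\frac{4L}\kappa,\qquad\int_{1/(2L)}^\infty\frac{ds}{s(\kappa+|s-b|)}\le4L\log\Big(1+\frac1\kappa\Big)+2\sqrt L .$$
For the second bound, use $1/s\le2L$ where $|s-b|\le1$, and Cauchy–Schwarz elsewhere. Integrating the slope along the segment from $x$ to $x'$ and applying Minkowski's inequality, we obtain
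$$\|\Phi(x)-\Phi(x')\|_{L^2}\le C^d\sqrt{\frac{\log k}\kappa}\,\|x-x'\|_1,\qquad\|\Phi(x)-\Phi(x')\|_{L^1}\le C^d\log k\,\|x-x'\|_1 .$$

Replacing one block changes at most one $W_j$, by at most $2/m\le Cd/M$ in $\ell_1$. Summing over the elements, it changes $\bar F$ by at most $C^dM^{-1}\sqrt{(\log k)/\kappa}$ in $L^2$, and by at most $C^dM^{-1}\log k$ in $L^1$.

Apply the Efron–Stein inequality at each $t$ and integrate. This gives $\mathbb E\|\bar F-F\|_{L^2}^2\le C^d(\log k)/(\kappa M)$. By Cauchy–Schwarz,
$$\mathbb E\|\bar F-F\|_{L^1}\le\frac{C^d\log k}{\sqrt{\kappa M}}=C^dM^{-1/3}\log k .$$
By McDiarmid's inequality, $\|\bar F-F\|_{L^1}$ exceeds its mean by more than $C^d\sqrt{u/M}\log k$ with probability at most $e^{-u}$.

Finally, given the sample, $\hat F$ is an average of $M$ independent functions bounded by $C^d$. Hence $\|\hat F-\bar F\|_{L^1}$ has conditional mean at most $C^dM^{-1/2}\log k$, and McDiarmid's inequality gives the same deviation bound. $\square$

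*Proof of Theorem 2.* The measure $g^*$ is a candidate in the last step of Algorithm 1, so $R(g^*,g)\le2\|\hat F-F\|_{L^1}$. Lemmas 11 and 12 then give, with probability at least $1-2e^{-u}$,
$$R(p,g)\le C\,\mathcal E_{mL}+C^d\big(M^{-1/3}+\sqrt{u/M}\big)\log k .$$
Choose $c_1$ so that this last $C^d$ is at most $M^\gamma$. For large $M$ we have $mL\ge Md/50\ge c_0\gamma M\log M$, with $c_0=c_1/100$. Fact 6 now gives $\mathcal E_{mL}\le\mathcal E_N$. $\square$

## D A matching lower bound

We use two published lower bounds for $M$ independent draws from an unknown distribution on $\ell$ elements.

- If $2\le\ell=O(M\log M)$, every estimator has worst-case expected sorted $\ell_1$ error $\Omega(\sqrt{\ell/(M\log M)})$ [3, Theorem 1].
- There is a constant $C_0\ge1$ such that, for large $M$ and $\ell\ge C_0M\log M$, every estimator of entropy has worst-case expected absolute error $\Omega(1)$ [2].

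**Theorem 3.** *Let $M$ be sufficiently large, $n\ge3$, $1\le\tau\le w$ and $k=Mw$. Suppose that*
$$\Delta:=\sqrt{\frac{\tau n}{k\log M}}\le1 .$$
*For every estimator there is a block source, of support size at most $n$ and repetition at most $\tau$, on which $\mathbb ER(p,g)=\Omega(\Delta)$. If $n>\lceil C_0M\log M\rceil$, the same bound holds for the error in estimating the entropy of $p$ alone.*

*Proof.* Set
$$\ell=\min(n-1,\lceil C_0M\log M\rceil),\quad s=\Big\lfloor\frac{n-1}\ell\Big\rfloor,\quad r=\big\lfloor\sqrt{\tau w/s}\big\rfloor,\quad\theta=\frac{rs}w .$$
Either $s=1$ or $s\le n/(M\log M)$, and in both cases $s\le w/\tau$. Hence $r\ge1$ and $\frac12\sqrt{\tau s/w}\le\theta\le1$. Since $s\ell\ge(n-1)/2$,
$$\theta\sqrt{\frac\ell{M\log M}}=\Omega(\Delta).\tag{5}$$

Take $\ell$ disjoint groups of $s$ elements each, and one filler element. Given a distribution $q$ on the groups, form a block as follows: draw one group from $q$, list each of its elements $r$ times, and pad to length $w$ with the filler. This source has repetition at most $ws(r/w)^2\le\tau$. A sample from it is equivalent to $M$ independent draws from $q$.

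Let $p_q$ be its distribution. The distance $R$ depends only on the difference of two measures, and is invariant under dilation. Therefore $R(p_q,p_{q'})=\theta R(q,q')$. Given an estimate $g$, choose $\hat q$ to minimize $R(p_{\hat q},g)$. By the triangle inequality, the sorted $\ell_1$ error of $\hat q$ is at most
$$2R(q,\hat q)\le4R(p_q,g)/\theta .$$
The first cited bound and (5) prove the first claim.

For the second, $H(p_q)$ equals $\theta H(q)$ plus a known constant. When $\ell=\lceil C_0M\log M\rceil$, equation (5) gives $\theta=\Omega(\Delta)$, and the second cited bound applies. $\square$

For fixed $\gamma$, Theorems 1 and 3 thus show that the minimax error is $\Theta(\Delta)$ whenever $M^{-1/3+\gamma}\log k\le\Delta\le1$. They also reveal a difference from the independent case, where $cn/\log n$ draws give the entropy to within $O(1/c)$ [7, 8]. With $M=\lceil\sqrt n\rceil$ blocks of repetition at most one, the rate $1/\sqrt c$ is optimal even for entropy.
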